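# Non-convergence of gradient-projection methods for polynomial objectives under summable errors and vanishing regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex objectives, the gradient-projection algorithm tolerates summable errors, and a slowly vanishing Tikhonov term leads it to the minimum-norm solution. For analytic objectives, the unperturbed algorithm converges without convexity. We show that these two theories cannot be merged. For every $p>0$ there is a polynomial in three variables for which the constant-step algorithm, with suitably chosen errors satisfying $\sum\|e_n\|^p<\infty$, has a whole segment of saddle points as its cluster set. In four variables, the errors can be a Tikhonov term with summable nonnegative parameters. For every $\alpha\in(0,1)$ we also give a sum of squares in three variables and an explicit nonincreasing sequence $\beta_n\sim n^{-\alpha}$ for which, from an open set of starting points, the regularized algorithm accumulates at a whole circle of minimum-norm solutions. In the other direction, for analytic objectives on compact convex semialgebraic sets, convergence holds if the errors are $p$-summable for every $p>0$, or have a summable nonincreasing majorant. In the plane, away from the boundary of the constraint set, summable errors suffice.

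**Keywords:** Gradient-projection algorithm, regularization, minimum-norm solution, summable errors, Łojasiewicz inequality, polynomial optimization.

**2010 MSC:** 90C26, 65K05, 47J25, 14P15.

## 1. Introduction

Let $H$ be a Euclidean space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the metric projection. We consider the problem

$$\min_{x\in C} g(x), \tag{1.1}$$

where $\nabla g$ is $L$-Lipschitz on $C$.

First, consider regularization. In 2016, Tian and Zhang [20] studied the iteration

$$x_{n+1}=P_C\big(I-\lambda(\nabla g+\beta_nI)\big)Q_{r_n}x_n, \tag{1.2}$$

where $Q_r$ is the resolvent of a monotone bifunction $\varphi$. They assumed that $g$ is convex, that $0<\lambda<2/(2+L)$, and that

$$\beta_n\in(0,1),\qquad \beta_n\to0,\qquad \sum\beta_n=\infty,\qquad \sum|\beta_{n+1}-\beta_n|<\infty. \tag{1.3}$$

With further conditions on $r_n$, they obtained convergence to the minimum-norm common solution of (1.1) and the equilibrium problem, when one exists. Both of their numerical examples take $\varphi=0$, so that (1.2) becomes

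$$x_{n+1}=P_C\big(x_n-\lambda(\nabla g(x_n)+\beta_nx_n)\big). \tag{1.4}$$

Their second example omits the projection and uses $g(x)=-xe^{-x}$, which is analytic but convex only for $x\le2$. This raises the question whether analyticity can replace convexity.

Second, (1.4) is a special case of the algorithm with errors

$$x_{n+1}=P_C\big(x_n-\lambda\nabla g(x_n)+e_n\big). \tag{1.5}$$

For solvable convex problems, the classical condition $\sum\|e_n\|<\infty$ preserves convergence [8, 18].

Third, if $g$ is analytic, $C$ is semialgebraic, $\lambda<2/L$ and $e_n=0$, then bounded sequences (1.5) have finite length and converge, without convexity. This is the discrete form [1, 2] of Łojasiewicz's theorem [14].

Extensions of that theorem to perturbed dynamics ask for more than summability. In 2001, Huang and Takáč [10] proved convergence for $\dot x+\nabla g(x)=h(t)$ when $\int_t^\infty\|h\|^2=O(t^{-1-\delta})$ for some $\delta>0$; see also [6]. In 2015, Frankel, Garrigos and Peypouquet [9] allowed summable errors in the optimality condition, but kept a sufficient decrease of the objective. Recent results for reshuffling and subgradient methods [7, 11, 12] impose conditions on tail sums or special step sizes. For a vanishing smoothing parameter, see [19]. For small constant regularization near a nondegenerate manifold of minimizers, see [5]. The familiar examples of non-convergence [1, 4, 15, 17] use objectives that are not analytic. We know of no earlier answer to the question whether summable errors, or a monotone sequence satisfying (1.3), preserve convergence for analytic objectives.

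In this article we show that both answers are negative, even for polynomials.

- For the polynomial
$$y^4-2\rho^8y^2+\tfrac12\rho^{16}+\rho^5y^3z$$
on $\mathbb R^3$, suitable summable errors make (1.5) oscillate forever along a segment. For each $p>0$, a similar polynomial does this with $p$-summable errors (Theorem 3.1).
- In $\mathbb R^4$ the same happens for (1.4), with summable $\beta_n\ge0$ (Theorem 3.2).
- For each $\alpha\in(0,1)$ there is a polynomial on $\mathbb R^3$ for which (1.4) fails to converge, with a nonincreasing sequence $\beta_n\sim n^{-\alpha}$ satisfying (1.3). The cluster points are all the minimum-norm solutions (Theorem 3.3).
- For analytic $g$ and compact semialgebraic $C$, Theorem 3.4 gives sufficient conditions for convergence. As a result, we determine exactly which bounds on the sizes of the nonzero errors, with no restriction on their timing, guarantee convergence (Corollary 3.5).

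The constructions rest on a simple mechanism. A polynomial can have two nearly coincident surfaces along which its gradient points in different directions. A very small perturbation moves the iterate from one surface to the other, and the gradient then carries it much farther than the perturbation did. This resembles the ratchets of statistical physics [16].

Section 4 gives applications to the proximal point method, the gradient flow and the split feasibility problem. Section 5 shows that a cubic polynomial suffices for non-convergence under summable errors.

## 2. Preliminaries

From now on $g$ is real analytic on $H$, the set $C$ is compact, convex and semialgebraic, and $x_1\in C$. Write $N_C$ for the normal cone, and put

$$\mu(x)=\operatorname{dist}\big(0,\nabla g(x)+N_C(x)\big).$$

A point $x\in C$ is *critical* if $\mu(x)=0$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

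Let $\{\varepsilon_k\}$ be positive and nonincreasing. A sequence is *dominated by* $\{\varepsilon_k\}$ if its $k$-th nonzero term has norm at most $\varepsilon_k$, for every $k$.

The first lemma follows from [3, Theorem 3.1] and the compactness of $C$.

**Lemma 2.1** ([3]). *For every $g^*\in\mathbb R$ there are $\theta\in[\frac12,1)$ and $c_0,\delta_0>0$ such that $|g(x)-g^*|^\theta\le c_0\,\mu(x)$ whenever $x\in C$ and $|g(x)-g^*|<\delta_0$.*

**Lemma 2.2.** *Let $0<\lambda<2/L$, let $\{x_n\}$ satisfy (1.5), and put $\Delta_n=\|x_{n+1}-x_n\|$. There are $c_1,c_2,c_3>0$ such that*

$$g(x_{n+1})\le g(x_n)-c_1\Delta_n^2+c_2\|e_n\|^2,\qquad \mu(x_{n+1})\le c_3(\Delta_n+\|e_n\|). \tag{2.1}$$

*If $\sum\|e_n\|^2<\infty$, then $g(x_n)$ converges, $\Delta_n\to0$, $\mu(x_n)\to0$, and the cluster set is a compact connected set of critical points.*

*Proof.* By (1.5),
$$\lambda^{-1}(x_n-x_{n+1}+e_n)-\nabla g(x_n)\in N_C(x_{n+1}).$$
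This gives the second inequality. Pairing this vector with $x_n-x_{n+1}$ and using the descent lemma gives
$$g(x_{n+1})\le g(x_n)-(\lambda^{-1}-L/2)\Delta_n^2+\lambda^{-1}\Delta_n\|e_n\|,$$
and the first inequality follows. If $\sum\|e_n\|^2<\infty$, summation shows that $g(x_n)$ converges and $\sum\Delta_n^2<\infty$. The remaining assertions follow because $\mu$ is lower semicontinuous, and because a bounded sequence with vanishing steps has a connected cluster set. $\square$

For integers $b\ge4$ and $d\ge1$, define on $\mathbb R\times\mathbb R^d\times\mathbb R^d$ the polynomial

$$f_b(\rho,y,z)=\tfrac12\rho^{4b}+\sum_{i=1}^d\big(y_i^4-2\rho^{2b}y_i^2+\rho^{b+1}y_i^3z_i\big). \tag{2.2}$$

We call $\{\rho>0,\ y=0\}$ the *ridge*. For $1\le i\le d$ and $\sigma=\pm1$, the *valley* $V_i^\sigma$ consists of the points with

$$\rho>0,\qquad y_j=0\ \ (j\ne i),\qquad y_i=-\sigma\eta\rho^b\ \text{ for some }\eta\in[0.9,1.1].$$

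**Lemma 2.3.** *Fix $\lambda>0$ and write $(\rho^+,y^+,z^+)=(I-\lambda\nabla f_b)(\rho,y,z)$. Let $\|z\|_\infty\le2$ and let $\rho>0$ be sufficiently small.*

1. *On the ridge, $\rho^+=\rho-2b\lambda\rho^{4b-1}$, $y^+=0$ and $z^+=z$.*
2. *A point of $V_i^\sigma$ is mapped into $V_i^\sigma$. The coordinates $z_j$ with $j\ne i$ do not change, and*
$$\rho^+-\rho\asymp\rho^{4b-1},\qquad \sigma(z_i^+-z_i)\asymp\rho^{4b+1},\qquad y_i^+-y_i=O(\rho^{3b}).$$

*Proof.* If $y_j=0$, then the derivatives of $f_b$ in $y_j$ and $z_j$ vanish. This proves (1) and reduces (2) to $d=1$. Since $f_b$ is invariant under $(y,z)\mapsto(-y,-z)$, we may take $\sigma=-1$, so that $y=\eta\rho^b$. Then

$$\begin{aligned}
\rho^+-\rho&=\lambda\rho^{4b-1}\big(2b(2\eta^2-1)-(b+1)\rho\eta^3z\big),\\
y^+-y&=-\lambda\rho^{3b}\big(4\eta(\eta^2-1)+3\rho\eta^2z\big),\\
z^+-z&=-\lambda\eta^3\rho^{4b+1}.
\end{aligned}$$

As $2\eta^2-1\ge0.62$, the three estimates follow. Put $\eta^+=y^+/(\rho^+)^b$. We have $(\rho^+/\rho)^b=1+O(\rho^{4b-2})$, so
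$$\eta^+-1=\big(1-4\lambda\eta(\eta+1)\rho^{2b}\big)(\eta-1)+O(\rho^{2b+1}).$$
Since $4\eta(\eta+1)\ge6$, we obtain $|\eta^+-1|\le0.1(1-6\lambda\rho^{2b})+O(\rho^{2b+1})\le0.1$ for small $\rho$. $\square$

## 3. Main results

The first two theorems concern a positive nonincreasing sequence $\{\varepsilon_k\}$ such that, for some $q>0$,

$$\varepsilon_M\ge M^{-q}\quad\text{for infinitely many }M. \tag{3.1}$$

For example, $\varepsilon_k=k^{-2/p}$ satisfies (3.1), and every sequence dominated by it is $p$-summable. In the first three theorems, the iterates and their cluster points lie in the interior of $C$, so the projection never acts.

**Theorem 3.1.** *Assume (3.1). Let $0<\lambda\le\frac14$, let $b\ge4$ be an integer with $b>3q$, and let $K\subset[-1,1]^d$ be nonempty, compact and connected. Take $g=f_b$. Then there are a box $C\subset\mathbb R^{2d+1}$ on which $L\le1$, and a sequence satisfying (1.5), such that*

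(i) *the errors are dominated by $\{\varepsilon_k\}$;*

(ii) *the cluster set is $\{0\}\times\{0\}\times K$.*

*In particular, for $d=1$ and $K=[-1,1]$, the sequence lies in $\mathbb R^3$ and does not converge.*

*Proof.* Let $C=\{|\rho|\le\delta,\ \|y\|_\infty\le\delta,\ \|z\|_\infty\le2\}$. The Hessian of $f_b$ is $O(\delta)$ on $C$, so $L\le1$ for small $\delta$.

First, we define a *switch*. It is a short run of iterations that starts on the ridge or in a valley $V_i^\sigma$, changes $\rho$ and $z_i$ by $O(\rho^4)$, and leaves all $y_j,z_j$ with $j\ne i$ unchanged. It ends with $y_i=\tau\rho^b$, where $\tau\in\{-1,0,1\}$ is prescribed and $\rho$ is the new value. One step of (1.5) performs a switch, with an error of norm $O(\rho^b)$ parallel to the $y_i$-axis. At all other steps we take $e_n=0$.

Next, for small $r>0$, we define a *cycle of size $r$*, with direction $(i,\sigma)$. It starts on the ridge, at a small $\rho>r/2$, and has four parts.

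1. Iterate on the ridge until $\rho\le r/2$ for the first time. Then $\rho\ge r/3$.
2. Switch to $y_i=-\sigma\rho^b$.
3. Iterate in $V_i^\sigma$ until $\rho\ge r$ for the first time.
4. Switch to $y_i=0$.

By Lemma 2.3, parts 1 and 3 end after finitely many steps. In part 3,
$$\sigma(z_i^+-z_i)\asymp\rho^2(\rho^+-\rho),$$
and $\rho$ increases from a value in $[r/4,3r/5]$ to a value in $[r,2r]$. The switches change $z_i$ by only $O(r^4)$. Hence a cycle has the following effect:

$$\sigma\cdot(\text{change of }z_i)\asymp r^3,\qquad\text{using two errors of norm }O(r^b). \tag{3.2}$$

During the cycle $z$ stays within $O(r^3)$ of its initial value. The cycle ends on the ridge with $\rho>r/2$, so any cycle of size at most $r$ can follow it.

Now we join cycles into blocks. Fix $z^0\in K$, and start on the ridge with $z=z^0$ and $\rho$ small. Let $K_j$ be the open $1/(j+1)$-neighborhood of $K$. It is connected. Suppose that $z\in K_j$ at the beginning of block $j$. Choose a nonconstant polygonal path in $K_j$, with edges parallel to the axes, which goes from the current $z$ to $z^0$ and passes within $1/j$ of every point of $K$.

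By (3.2), we can follow this path with $O(r^{-3})$ cycles of size $r$, deviating from it by $O(r^3)$. These constants depend on the path but not on $r$. For small $r$, the block therefore keeps $z$ in $K_j$, brings it within $2/j$ of every point of $K$, and ends with $z\in K_{j+1}$.

It remains to choose $r$. Fix $\gamma$ with $q/b<\gamma<1/3$, and put $r=M^{-\gamma}$, with $M$ as in (3.1). The block uses $O(M^{3\gamma})=o(M)$ nonzero errors, each of norm $O(M^{-b\gamma})=o(M^{-q})$. Take $M$ so large that:

- $r$ is smaller than $1/j$ and than all earlier sizes, and small enough for the preceding construction;
- at most $M$ nonzero errors have been used by the end of the block;
- each error in the block has norm at most $M^{-q}$.

If the $k$-th nonzero error belongs to this block, then $k\le M$, so its norm is at most $M^{-q}\le\varepsilon_M\le\varepsilon_k$. This proves (i). As $j\to\infty$, both $\rho$ and $y$ tend to zero, and the cluster set of $z$ is $K$. This proves (ii). $\square$

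The errors above push in both directions. We next obtain the same effect from the Tikhonov term, which only pulls toward the origin.

**Theorem 3.2.** *Assume (3.1) and let $0<\lambda\le\frac14$. There are a polynomial $g$ on $\mathbb R^4$, a box $C$ on which $\lambda<2/(2+L)$, and parameters $\beta_n\ge0$ dominated by $\{\varepsilon_k\}$, such that some sequence generated by (1.4) has a nondegenerate segment as its cluster set.*

*Proof.* Choose an integer $a\ge4$ with $a>3q$, and put $b=3a+1$ and $d=1$. Use coordinates $(\rho,y,z,v)$, write $u=1-v$, and define

$$g=f_b(\rho,y,z)+\frac{u^2}{2\lambda}+u^3+u^2(u-\rho^a)y.$$

Let $C=\{|\rho|,|y|,|u|\le\delta,\ |z|\le2\}$. For small $\delta$ we have $L\le\lambda^{-1}+1$, and hence $\lambda(2+L)\le1+3\lambda<2$. With $\gamma=\lambda\beta_n$, the iteration (1.4) reads

$$\begin{aligned}
(\rho^+,y^+,z^+)&=(1-\gamma)(\rho,y,z)-\lambda\nabla f_b-\lambda u^2\big(-a\rho^{a-1}y,\ u-\rho^a,\ 0\big),\\
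u^+&=\gamma(1-u)-\lambda\big(3u^2+(3u^2-2u\rho^a)y\big).
\end{aligned}$$

If $u=\gamma=0$, then $u^+=0$ and $(\rho,y,z)$ makes an exact gradient step for $f_b$. It therefore suffices to perform a switch that begins and ends with $u=0$.

Start with $u=0$ and $y=O(\rho^b)$. In the first step take $\gamma=w$, where $w\in[\rho^a/2,2\rho^a]$ will be chosen below. The result is $(\rho_1,y_1,z_1)$ with $u=w$, where
$$\rho_1=\rho+O(\rho^{a+1}),\qquad y_1=O(\rho^b),\qquad z_1=z+O(\rho^a).$$
In the second step take
$$\gamma=\frac{\lambda\big(3w^2+(3w^2-2w\rho_1^a)y_1\big)}{1-w}.$$
This number is positive and $O(\rho^{2a})$, and it returns $u$ exactly to zero. The resulting point satisfies
$$\rho_2=\rho+O(\rho^{a+1}),\qquad z_2=z+O(\rho^a),\qquad y_2=-\lambda w^2(w-\rho^a)+O(\rho^{3a+1}).$$

Fix $\tau\in\{-1,0,1\}$. The quantity $y_2-\tau\rho_2^b$ is continuous in $w$. It equals $\lambda\rho^{3a}/8+O(\rho^{3a+1})$ at $w=\rho^a/2$, and $-4\lambda\rho^{3a}+O(\rho^{3a+1})$ at $w=2\rho^a$. For small $\rho$ it therefore vanishes at some $w$. Since $a\ge4$, this choice gives a switch.

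A cycle of size $r$ now uses four nonzero parameters, each $O(r^a)$. We repeat the block construction of Theorem 3.1 with $K=[-1,1]$, using $a$ in place of $b$ in the final count. The cluster set is $\{(0,0,z,1):|z|\le1\}$. $\square$

We turn to monotone regularization. For $(z,w)\in\mathbb R^2\times\mathbb R$, put

$$s=1-\|z\|^2,\qquad \ell_1=z_2-sz_1,\qquad \ell_2=\ell_1+s^3z_1.$$

For an odd integer $m$ and $N=(m+3)/2$, define

$$g=\frac{s^{m+1}}{2(m+1)}+h,\qquad h=\tfrac12(w\ell_1-s^N\ell_2)^2+\tfrac12s^6w^2. \tag{3.3}$$

This is a sum of squares, and it vanishes exactly when $s=0$ and $wz_2=0$. Its minimum-norm minimizers thus form the circle
$$S=\{\|z\|=1,\ w=0\}.$$

**Theorem 3.3.** *Let $0<\alpha<1$, and let $m\ge27$ be odd with $m/\alpha\ge m+14$. Let $g$ be given by (3.3), let $C$ be the closed ball of radius $2$ about the origin, and let $0<\lambda\le\frac12$. Take*

$$\beta_n=\lfloor n^{\alpha/m}\rfloor^{-m}. \tag{3.4}$$

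*Then there are an index $n_0$ and a nonempty open set of starting points $x_{n_0}$ for which the cluster set of (1.4) is the whole circle $S$.*

*Call $I_k=\{n:k\le n^{\alpha/m}<k+1\}$ the $k$-th stage. The conclusion also holds if, in each stage, the first $k^m$ parameters are replaced by arbitrary values in $[k^{-m},(k-1)^{-m}]$.*

*Proof.* We prove the more general statement. Put $t=1/k$. All estimates are for large $k$, with constants independent of $k$. By the choice of $m$, the stage $I_k$ has at least $k^{m+13}$ elements.

Let $\psi$ be the polar angle of $z$, lifted to $\mathbb R$ along the sequence. We show by induction that at the beginning of stage $k$,

$$|s-t|\le3t^2,\qquad |w|\le3t^N, \tag{3.5}$$

$$\psi\ge\pi k+\arctan t+t^2/2. \tag{3.6}$$

For the first stage $k_0$, which we take large, (3.5) defines a set with nonempty interior. Condition (3.6) is arranged by the choice of the lift.

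*First, we show that (3.5) persists throughout the stage.* Write $\beta$ for the current parameter, and put
$$D=s^6+\beta,\qquad \kappa=\ell_1^2+D,\qquad w^*=s^N\ell_1\ell_2/\kappa.$$
The iteration is

$$w^+=(1-\lambda\kappa)w+\lambda\kappa w^*,\qquad z^+=\big(1+\lambda(s^m-\beta)\big)z-\lambda\nabla_zh. \tag{3.7}$$

Under (3.5) we have $|\ell_1|\le1$, $s^6\le D\le2s^6$ and $t^6/2\le\kappa\le2$. Also $|\ell_1\ell_2|\le\frac32(\ell_1^2+s^6)$, so $|w^*|\le\frac32s^N\le2t^N$. Hence $|w^+|\le3t^N$.

Moreover, $\nabla_zh=O(t^{2N-1})=O(t^{m+2})$. Expanding $\|z^+\|^2$ gives
$$s^+=s-\lambda(s^m-\beta)\big(2+\lambda(s^m-\beta)\big)\|z\|^2+O(t^{m+2}).$$
Put $\tau=\beta^{1/m}\in[t,t+2t^2]$. The mean value theorem yields

$$s^+=(1-\gamma)s+\gamma\big(\tau+O(t^3)\big),\qquad \gamma\asymp t^{m-1}. \tag{3.8}$$

Therefore $|s^+-t|\le3t^2$.

*Next, we show that $s$ and $w$ settle early in the stage.* After $k^m$ steps we have $\tau=t$. By (3.8), after $k^m$ further steps and for the rest of the stage,
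$$s=t+O(t^3),\qquad z^+-z=O(t^{m+2}).$$
Regarded as a function of $z$, the quantity $w^*$ has gradient $O(t^{N-12})$ in this region, because $\kappa\ge t^6/2$. Thus (3.7) gives
$$|w^+-w^*(z^+)|\le(1-\lambda t^6/2)\,|w-w^*(z)|+O(t^{N+m-10}).$$
Consequently, after the first $3k^m$ steps of the stage,

$$s=t+O(t^3),\qquad w=w^*+O(t^{N+m-16}). \tag{3.9}$$

*Now we estimate the rotation.* A prime denotes differentiation in $\psi$, at fixed $\|z\|$ and $w$. From (3.7),

$$\|z\|\,\|z^+\|\sin(\psi^+-\psi)=-\lambda h',\qquad h'=(w\ell_1-s^N\ell_2)(w\ell_1'-s^N\ell_2'). \tag{3.10}$$

In particular, $\psi^+-\psi=O(t^{m+3})$ at every step. The first $3k^m$ steps therefore change $\psi$ by only $O(t^3)$.

The minimum of $h+\beta w^2/2$ over $w$ is attained at $w^*$ and equals
$$W=\frac{s^{2N}D\,\ell_2^2}{2\kappa}.$$
Hence $h'=W'$ at $w=w^*$. Since $\partial h'/\partial w=O(t^N)$, (3.9) gives

$$h'=W'+O(t^{2N+m-16}). \tag{3.11}$$

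A direct calculation gives $\ell_2'\ell_1-\ell_2\ell_1'=-s^3\|z\|^2$, and so
$$W'=-\frac{s^{2N}D\,\ell_2\big(s^3\|z\|^2\ell_1-D\ell_2'\big)}{\kappa^2}.$$

Suppose that $|\ell_1|\ge10s^3$. Since $|\ell_2'|\le1$, we have
$$|\ell_2-\ell_1|\le|\ell_1|/10,\qquad |D\ell_2'|\le s^3|\ell_1|/5,\qquad \kappa^2\le4\ell_1^4\le4\ell_1^2.$$
It follows that $W'\le-s^{2N+9}/8$. As $m-16>9$, this term dominates the remainder in (3.11).

Finally, $\ell_1=\|z\|\sqrt{1+s^2}\,\sin(\psi-\arctan s)$ and $s=t+O(t^3)$. Thus there are constants $A,c>0$ such that, after the first $3k^m$ steps,

$$\pi k+At^3\le\psi-\arctan t\le\pi(k+1)-At^3\quad\Longrightarrow\quad\psi^+-\psi\ge c\,t^{m+12}. \tag{3.12}$$

*We complete the induction.* By (3.6), after the first $3k^m$ steps the angle is still above the lower limit in (3.12). It passes the upper limit within $O(k^{m+12})$ further steps, which is before the stage ends. Afterwards it cannot fall below that limit by more than one step, because (3.12) then increases it again. So at the end of the stage,
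$$\psi\ge\pi(k+1)+\arctan t-(A+1)t^3.$$
For $t_1=1/(k+1)$ we have $\arctan t-\arctan t_1=(1+o(1))t^2$. This gives (3.6) for $k+1$. The estimates (3.9), together with $|w^*|\le\frac32s^N$, give (3.5) for $k+1$.

Therefore $s\to0$ and $w\to0$, while $\psi$ is unbounded above and its increments tend to zero. The cluster set is $S$. $\square$

We now give conditions under which convergence does survive.

**Theorem 3.4.** *Let $g$ be real analytic, let $C$ be compact, convex and semialgebraic, and let $0<\lambda<2/L$. A sequence satisfying (1.5) converges to a critical point in each of the following cases:*

(i) *$\sum\|e_n\|^p<\infty$ for every $p>0$;*

(ii) *$\|e_n\|\le\omega_n$, where $\{\omega_n\}$ is positive, nonincreasing and summable;*

(iii) *$\sum\|e_n\|<\infty$, $H=\mathbb R^2$, and all cluster points lie in the interior of $C$.*

*In cases (i) and (ii), the sequence has finite length.*

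*Proof.* Lemma 2.2 applies in all three cases. Put $g^*=\lim g(x_n)$ and $a_n=g(x_n)-g^*$, and let $\theta$ be given by Lemma 2.1. We consider only large $n$. Parts (i) and (ii) refine the usual argument of [1, 2]; the device of adding an error tail to the objective is familiar from [6, 10, 12].

(i) Put $D_n=\Delta_n+\|e_n\|$ and $\Phi_n=\operatorname{sgn}(a_n)|a_n|^{1-\theta}$. By Lemmas 2.1 and 2.2,
$$\max(|a_n|,|a_{n+1}|)^\theta=O(D_{n-1}+D_n).$$
If $c_1\Delta_n^2>2c_2\|e_n\|^2$, then $a_n-a_{n+1}\ge cD_n^2$ for a constant $c>0$. Integrating $(1-\theta)|a|^{-\theta}$ between these two values gives, for some $c'>0$,
$$\Phi_n-\Phi_{n+1}\ge c'\frac{D_n^2}{D_{n-1}+D_n}\ge\frac{c'}9(5D_n-D_{n-1}).$$
Otherwise $D_n=O(\|e_n\|)$, and (2.1) gives $\Phi_{n+1}-\Phi_n\le2(c_2\|e_n\|^2)^{1-\theta}$. In both cases,
$$5D_n-D_{n-1}\le\frac9{c'}(\Phi_n-\Phi_{n+1})+O\big(\|e_n\|^{2(1-\theta)}\big).$$
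Summation gives $\sum D_n<\infty$.

(ii) Put
$$D_n=\Delta_n+\omega_n,\qquad T_n=(c_1+c_2)\sum_{k\ge n}\omega_k^2,\qquad A_n=a_n+T_n.$$
Then $A_n-A_{n+1}\ge c_1D_n^2/2$, and $A_n$ decreases to zero. Let $B=\{n:A_n\le2T_n\}$.

If $n$ is the first element of $B\cap[2^j,2^{j+1})$, then $\sum_{k\ge n}D_k^2\le2A_n/c_1\le4T_{2^j}/c_1$. By the Cauchy–Schwarz inequality and the monotonicity of $\omega_n$,
$$\sum_{n\in B\cap[2^j,2^{j+1})}D_n=O\big((2^jT_{2^j})^{1/2}\big)=O\Big(\sum_{i\ge j}2^{(i+j)/2}\omega_{2^i}\Big).$$
The sum over $j$ is $O(\sum_i2^i\omega_{2^i})$, which is finite by Cauchy condensation. Hence $\sum_{n\in B}D_n<\infty$.

If $n\notin B$, then $a_n>A_n/2$, so $A_n^\theta=O(D_{n-1})$. By concavity,
$$A_n^{1-\theta}-A_{n+1}^{1-\theta}\ge c\,D_n^2/D_{n-1}\ge c(2D_n-D_{n-1}).$$
Thus, for every large $n$,
$$2D_n-D_{n-1}\le c^{-1}\big(A_n^{1-\theta}-A_{n+1}^{1-\theta}\big)+2D_n\mathbf 1_B(n).$$
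Summation again gives $\sum D_n<\infty$.

(iii) The projection is eventually inactive, and $\nabla g(x_n)\to0$. We may assume that $g$ is not constant. Its critical set is then a locally finite union of points and analytic arcs [14]. Along each arc $g$ is constant, and its order of vanishing in the transverse direction is constant except at isolated points.

Suppose that the cluster set is not a single point. Being connected, it is uncountable. It therefore contains a point $P$ near which
$$g=g(P)+\eta^ku,\qquad k\ge2,$$
where $\eta$ and $u$ are analytic, $\eta(P)=0$, $\|\nabla\eta(P)\|=1$ and $u(P)\ne0$. As $x\to P$,
$$\eta(x-\lambda\nabla g(x))=(1-\gamma)\eta(x),\qquad \gamma=\lambda k\,u(P)\eta(x)^{k-2}(1+o(1)),$$
and $\lambda\|\nabla g(x)\|=(1+o(1))|\gamma\eta(x)|$. Near $P$, $|\gamma|$ is bounded by a constant less than $2$. For $k=2$ this follows from $2|u(P)|\le L$, and for $k>2$ it is immediate.

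Put $V=\operatorname{sgn}(u(P))|\eta|$ if $k$ is even, and $V=\operatorname{sgn}(u(P))\eta$ if $k$ is odd. In each case $V$ is Lipschitz near $P$, and
$$V(x-\lambda\nabla g(x))\le V(x)-c\|\nabla g(x)\|$$
for some $c>0$. So for large $n$, whenever $x_n$ lies in a small ball $B(P,\delta)$,

$$\Delta_n\le c'\big(V(x_n)-V(x_{n+1})\big)+c''\|e_n\|. \tag{3.13}$$

Choose $\delta$ so that some cluster point lies outside the closure of this ball. Then the sequence travels infinitely often from $B(P,\delta/4)$ to the complement of $B(P,\delta/2)$. Each such passage, stopped at its first exit, has length at least $\delta/4$. But $V$ tends to zero at the endpoints of these passages, because $\nabla g(x_n)\to0$. By (3.13), their lengths tend to zero, a contradiction. $\square$

**Corollary 3.5.** *For a positive nonincreasing sequence $\{\varepsilon_k\}$, the following are equivalent. In (b)–(d), $C$ ranges over compact convex semialgebraic sets and $\lambda$ over $(0,2/L)$.*

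(a) *$\varepsilon_k=O(k^{-q})$ for every $q>0$.*

(b) *For every analytic $g$, every sequence (1.5) with errors dominated by $\{\varepsilon_k\}$ converges.*

(c) *The same holds for every polynomial $g$ on $\mathbb R^3$.*

(d) *For every polynomial $g$ on $\mathbb R^4$, every sequence (1.4) with nonnegative parameters dominated by $\{\varepsilon_k\}$ converges.*

*Proof.* Theorem 3.4(i) shows that (a) implies (b), (c) and (d). If (a) fails, then (3.1) holds for some $q$. Theorem 3.1 then refutes (b) and (c), and Theorem 3.2 refutes (d). $\square$

**Remark 3.6.**

(i) The sequence (3.4) is nonincreasing, satisfies $n^\alpha\beta_n\to1$, and eventually satisfies (1.3). If each jump is spread evenly over $k^m$ steps, as Theorem 3.3 permits, then $|\beta_{n+1}-\beta_n|=O(k^{-2m-1})=o(\beta_n^2)$. So Lions's condition [13] does not restore convergence either. The step $\lambda$ may be as small as we like.

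(ii) For (1.4) on polynomials, neither summability nor monotonicity of $\{\beta_n\}$ is sufficient, while the two together are. For nonincreasing $\beta_n\sim n^{-\alpha}$, convergence always holds if $\alpha>1$ and can fail if $\alpha<1$. We do not settle the case $\alpha=1$.

(iii) In Theorems 3.1 and 3.2 the perturbations are chosen with knowledge of the orbit, and the cluster points are degenerate saddle points. In Theorem 3.3 the parameters are fixed in advance, and the cluster points are global minimizers.

## 4. Application

In this section we transfer the results to three related problems. The first part of the next theorem shows that Rockafellar's summable-error criterion for the proximal point method [18] does not extend from convex functions to polynomials.

**Theorem 4.1.** *Let $f(\rho,y,z)=y^4-2\rho^8y^2+\frac12\rho^{16}+\rho^5y^3z$, and let $0<\lambda\le\frac14$.*

(i) *There are a box $C\subset\mathbb R^3$ and a non-convergent sequence in $C$ such that*
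$$\sum_n\Big\|x_{n+1}-\operatorname*{argmin}_{x\in C}\Big\{f(x)+\frac1{2\lambda}\|x-x_n\|^2\Big\}\Big\|<\infty.$$

(ii) *There is $h\in L^1(0,\infty;\mathbb R^3)$, with $h(t)\to0$, such that $\dot x+\nabla f(x)=h(t)$ has a bounded absolutely continuous solution that does not converge.*

*Proof.* Apply Theorem 3.1 with $b=4$, $d=1$, $K=[-1,1]$ and $\varepsilon_k=k^{-5/4}$. Put
$$\Gamma_n=\max_{x\in[x_n,x_{n+1}]}\|\nabla f(x)-\nabla f(x_n)\|.$$
On this segment the Hessian of $f$ is $O(\rho^{2b})$. By Lemma 2.3, $\Gamma_n=O(\rho^{b+1}|\rho^+-\rho|)$ at ridge and valley steps, and $\Gamma_n=O(\rho^{3b})$ at switches. So parts 2–4 of a cycle of size $r$, together with the ridge descent that follows, contribute $O(r^b)$ to $\sum\Gamma_n$.

In the construction, $r^b\le M^{-q}\le\varepsilon_k$ for the indices $k$ of the errors of that cycle. Hence $\sum\Gamma_n<\infty$.

For (i), observe that
$$\|x_{n+1}+\lambda\nabla f(x_{n+1})-x_n\|\le\|e_n\|+\lambda\Gamma_n.$$
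The proximal subproblem is $(\lambda^{-1}-1)$-strongly convex on $C$. The distance from $x_{n+1}$ to its minimizer is therefore at most $\frac43(\|e_n\|+\lambda\Gamma_n)$.

For (ii), interpolate linearly between the values $x(n\lambda)=x_{n+1}$, $n\ge0$, and put $h=\dot x+\nabla f(x)$. On the interval joining $x_n$ to $x_{n+1}$ we have $\|h\|\le\|e_n\|/\lambda+\Gamma_n$. $\square$

Tian and Zhang [20] apply their method to the split feasibility problem: find $x\in C$ with $A(x)\in Q$, where $A$ is linear. For a nonlinear map $A$ the corresponding iteration is

$$x_{n+1}=P_C\Big(x_n-\lambda\big(A'(x_n)^*(I-P_Q)A(x_n)+\beta_nx_n\big)\Big). \tag{4.1}$$

**Corollary 4.2.** *For every $\alpha\in(0,1)$ there is a consistent split feasibility problem, with $C$ a ball, $Q=\{0\}$ and $A:\mathbb R^3\to\mathbb R^3$ polynomial, that has the following property. For each $\lambda\in(0,\frac12]$, there are a nonincreasing sequence $\beta_n\sim n^{-\alpha}$ satisfying (1.3) and a nonempty open set of starting points from which (4.1) does not converge, although $A(x_n)\to0$ and $\|x_n\|$ tends to the least norm of a solution.*

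*Proof.* Take
$$A(z,w)=\big((m+1)^{-1/2}s^{(m+1)/2},\ w\ell_1-s^N\ell_2,\ s^3w\big).$$
Then $\frac12\|A\|^2$ is the polynomial (3.3). Apply Theorem 3.3 and shift the index. $\square$

## 5. Examples

Theorems 3.1 and 3.4(iii) show that three is the least dimension in which summable errors can prevent convergence in the interior of $C$. The following examples show that three is also the least degree.

**Example 5.1.** Let $g$ have degree at most two. Suppose that $0<\lambda<2/L$, that $\sum\|e_n\|<\infty$, and that all cluster points lie in the interior of $C$. By Lemma 2.2, $\nabla g(x_n)\to0$. So the component of $x_n$ in the range of the Hessian converges.

The component of $\nabla g$ in the kernel of the Hessian is constant, and must therefore be zero. The kernel component of $x_n$ is eventually changed only by the errors, so it converges too.

**Example 5.2.** On $C=[-1,1]^9$, consider the cubic polynomial

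$$F=2y^3-3y^2u+u^2w+\xi_1(w-uz)+\xi_2(u-\rho v)+\xi_3(v-\rho^2).$$

The multipliers $\xi_i$ lower the degree in the usual way. Fix any $\lambda>0$. For $j\in\{0,1\}$, let $S_j$ be the surface parametrized by $(\rho,z)$ through

$$v=\rho^2,\quad u=\rho^3,\quad w=\rho^3z,\quad y=j\rho^3,$$
$$\xi_1=-\rho^6,\quad \xi_2=3\rho^6(j-z),\quad \xi_3=\rho\,\xi_2\,\frac{1-2\rho^2}{1+4\rho^2}.$$

Direct differentiation shows that on $S_j$ all partial derivatives of $F$ vanish except
$$F_\rho=-\frac{9\rho^8(j-z)}{1+4\rho^2},\qquad F_v=2\rho F_\rho,\qquad F_z=\rho^9.$$

Let $z\in[\frac14,\frac34]$ and let $|\rho|$ be small and nonzero. Update $(\rho,z)$ by an exact gradient step, and choose the other seven coordinates so as to remain on $S_j$. Then
$$|\rho^+-\rho|\asymp\rho^8,\qquad |z^+-z|\asymp|\rho|\,|\rho^+-\rho|.$$
The error in $v$ is $(\rho^+-\rho)^2$, and the errors in the other six coordinates are $O(\rho^2|\rho^+-\rho|)$. For either sign of $\rho$, the quantity $|\rho|$ increases on one surface and decreases on the other.

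Start at $\rho=0$, where the two surfaces meet, and perform the following cycle:

1. Jump to $\rho=\pm r^3$ on the surface where $|\rho|$ increases, and follow it until $|\rho|\ge r$.
2. Jump to the other surface, keeping $(\rho,z)$, and follow it until $|\rho|\le r^3$.
3. Jump to $\rho=0$.

The total error of the cycle is $O(r^3)$. The coordinate $z$ moves by an amount $\asymp r^2$, in the direction opposite to the chosen sign of $\rho$.

Use the sizes $r_k=\delta k^{-1/2}$ with $\delta$ small. Start at $z=\frac12$, and reverse the direction whenever a cycle ends beyond $\frac13$ or $\frac23$. Since $\sum r_k^3<\infty$, the errors are summable. Since $\sum r_k^2=\infty$, the coordinate $z$ crosses $[\frac13,\frac23]$ infinitely often. Thus (1.5) does not converge for this cubic polynomial.
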